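# Linearly Many Pairs Suffice for Nonconvex Pairwise Fusion in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning by nonconvex pairwise fusion couples all pairs of $m$ devices, so the server stores order $m^2$ vectors. We prove that every weighted graph on $m$ vertices has a reweighted subgraph with $O(m/\varepsilon^2)$ edges that preserves the fusion penalty within a factor $1\pm\varepsilon$. One subgraph works for all parameter values, all dimensions, and all nonnegative penalties that vanish at zero and are concave in the squared Euclidean distance. These include the SCAD, MCP, Huber and Tukey penalties. The size is optimal up to a constant and equals the Batson–Spielman–Srivastava bound for the quadratic penalty alone.

The proof of this bound is existential. Random sampling gives the same guarantee with an extra factor $\log m$. For SCAD and MCP, $O(m/\varepsilon^2)$ sampled pairs also preserve all subgradients up to an additive error averaged over devices. Spectral approximation does not imply our bound: a spectral sparsifier with error $\delta$ can have SCAD error of order at least $\log^{-5/2}(1/\delta)$.

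## Introduction

Clustered federated learning trains one model for each hidden group of devices. FPFC (Yu et al. 2023) avoids specifying the number of groups by placing a SCAD penalty (Fan and Li 2001) on the distance between every two local models, following Ma and Huang (2017). But it keeps two vectors in $\mathbb R^d$ for each pair, so its memory is quadratic in the number of devices. Keeping only nearest-neighbor pairs (Chi and Lange 2015) reduces this cost. But that requires preliminary estimates and defines a different objective.

Graph sparsification removes pairs while approximately keeping the objective. Cuts and Laplacian quadratic forms can be preserved with $O(m\log m/\varepsilon^2)$ edges (Benczúr and Karger 1996; Spielman and Srivastava 2011), and even with $O(m/\varepsilon^2)$ edges (Batson, Spielman, and Srivastava 2012). By Schoenberg (1938), these guarantees extend to Bernstein functions of the squared distance. Such functions are analytic away from zero, which excludes SCAD, MCP, Huber, Tukey and the truncated penalties.

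Two more general theories are available. Jambulapati et al. (2023) sparsify sums of norms. Their result requires convexity and, applied here, keeps order $md/\varepsilon^2$ terms times logarithms. Jambulapati et al. (2024) allow nonconvex losses of scalar linear forms, which corresponds to $d=1$. They also lose logarithmic factors and fix the loss in advance.

In this paper, we remove the dependence on the dimension, the logarithms, and the dependence on the penalty at the same time. To our knowledge, an $O(m/\varepsilon^2)$ bound was not known for SCAD even when $d=1$. The main new step is a Gaussian comparison. Sorting two squared-distance matrices entry by entry creates the kinks that these penalties need, and it cannot decrease a certain orthant probability.

## Approach

Let $m\ge2$ devices have parameters $\omega=(\omega_1,\dots,\omega_m)$ with $\omega_i\in\mathbb R^d$. Give each unordered pair $e=\{i,j\}$ a weight $w_e\ge0$, and call the pairs of positive weight *edges*. Define

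$$F_w(\omega)=\sum_{i=1}^m f_i(\omega_i)+P_w(\omega),\qquad P_w(\omega)=\sum_{e=\{i,j\}}w_e\,g(\|\omega_i-\omega_j\|).$$

Norms of vectors are Euclidean. The letters $C,c$ denote positive universal constants. FPFC takes $w_e=1/m$ and the SCAD penalty, given for $\lambda>0$ and $a\ge2$ by

$$g(t)=\begin{cases}\lambda t,& t\le\lambda,\\ g_\infty-\dfrac{(a\lambda-t)^2}{2(a-1)},&\lambda<t\le a\lambda,\\ g_\infty:=\dfrac{(a+1)\lambda^2}{2},&t>a\lambda.\end{cases}$$

Its smoothed version replaces $g'(t)$ by $\lambda t/\xi$ on $[0,\xi]$, where $\xi<\lambda$. We subtract a constant so that this version also vanishes at zero.

**Assumption 1.** $g(t)=G(t^2)$ for a concave function $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$.

This assumption holds for every nonnegative concave $g$ with $g(0)=0$, including SCAD, MCP, $\min(t,\tau)$ and $\mathbf 1\{t>0\}$. It also holds for smoothed SCAD, the Huber and Tukey functions, $\min(t^2,\tau)$ and $t^2$.

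We call nonnegative weights $\tilde w$ an **$\varepsilon$-fusion sparsifier** of $w$ if they are supported on the edges of $w$ and

$$(1-\varepsilon)P_w(\omega)\le P_{\tilde w}(\omega)\le(1+\varepsilon)P_w(\omega)\tag{1}$$

for every $d$, every $\omega$, and every $g$ satisfying Assumption 1. Requiring (1) only for $g(t)=t^2$ defines an $\varepsilon$-spectral sparsifier.

**Theorem 1.** *For every $w$ and every $\varepsilon\in(0,1)$, there exists an $\varepsilon$-fusion sparsifier of $w$ with at most $Cm/\varepsilon^2$ edges.*

Our proof does not give a polynomial-time construction. Algorithm 1 is efficient and loses one logarithm. Let $b_e\in\mathbb R^m$ be the signed incidence vector of $e$. Let $L_w=\sum_e w_eb_eb_e^\top$ be the Laplacian and $R_e=b_e^\top L_w^+b_e$ the effective resistance.

> **Algorithm 1: Sampled pairwise fusion**
>
> Input: weights $w$, probabilities $\pi_e>0$ on the edges, sample size $N$.
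>
> 1. Draw edges $e_1,\dots,e_N$ independently from $\pi$.
> 2. Set $\tilde w_e=\dfrac{w_e}{N\pi_e}\,\#\{k:e_k=e\}$.
> 3. Optimize $F_{\tilde w}$, keeping pair variables only for the sampled edges.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. If $\pi_e\ge w_eR_e/(2m)$ for every edge and $N\ge Cm\log m/\varepsilon^2$, then $\tilde w$ is an $\varepsilon$-fusion sparsifier with probability at least $0.9$.*

The sampling rule is that of Spielman and Srivastava (2011). The new part is the conclusion. When all pairs have equal weight, uniform sampling meets the condition.

Nonconvex solvers generally find stationary points, so we also need to preserve first-order information.

**Assumption 2.** $g(t)=\int_0^t\int(1-r/\tau)_+\,d\nu(\tau)\,dr$ for a signed measure $\nu$ on $(0,\infty]$ with finite total variation $\|\nu\|$.

MCP has $\nu=\lambda\delta_{a\lambda}$, and the convex penalty $\lambda t$ has $\nu=\lambda\delta_\infty$. SCAD has $\nu=\frac{\lambda}{a-1}(a\delta_{a\lambda}-\delta_\lambda)$, and smoothing adds $-\lambda\delta_\xi$. In all four cases $\|\nu\|\le4\lambda$, however small $\xi$ is.

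**Theorem 3.** *Let $\varepsilon\in(0,1)$, $W=\sum_e w_e>0$, $\pi_e=w_e/W$ and $N\ge Cm/\varepsilon^2$. With probability at least $0.9$, the difference $\mathcal E=P_{\tilde w}-P_w$ satisfies*

$$|\mathcal E(\omega)-\mathcal E(\omega')|\le\varepsilon\|\nu\|\,W\max_i\|\omega_i-\omega_i'\|$$

*for every $d$, all $\omega,\omega'$, and every $g$ satisfying Assumption 2.*

All proofs are in the Appendix.

## Results

**Implementation.** For the FPFC objective, the server draws pairs uniformly, once, before seeing any data. The pair variables then occupy $O(Nd)$ memory in place of $\Theta(m^2d)$. Write $\partial$ for the Clarke subdifferential.

**Corollary 1.** *Let $w_e=1/m$, let $\pi$ be uniform, and let $\varepsilon\in(0,1)$. Let $g$ be SCAD or smoothed SCAD. Each statement below holds with probability at least $0.9$, simultaneously for all dimensions, all losses of the stated kind, and all $\lambda,a,\xi$.*

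*(a) Let $N\ge Cm\log m/\varepsilon^2$ and $f_i\ge0$. Then $(1-\varepsilon)F_w\le F_{\tilde w}\le(1+\varepsilon)F_w$. In particular, every minimizer of $F_{\tilde w}$ minimizes $F_w$ within a factor $(1+\varepsilon)/(1-\varepsilon)$.*

*(b) Let $N\ge Cm/\varepsilon^2$ and let the $f_i$ be continuously differentiable. For every $\omega$ and $\tilde v\in\partial F_{\tilde w}(\omega)$, there is $v\in\partial F_w(\omega)$ with*
$$\frac1m\sum_i\|v_i-\tilde v_i\|\le2\varepsilon\lambda .$$
*The same holds with $w$ and $\tilde w$ exchanged.*

Thus every stationary point of either problem is approximately stationary for the other. This includes points at which devices are exactly fused. The losses may be nonconvex, and one sample serves the whole tuning path.

**Lower bounds.** Configurations with two distinct parameter values turn (1), for any nonzero $g$, into cut approximation. For $m^{-1/2}<\varepsilon<c$, some graphs need $\Omega(m/\varepsilon^2)$ edges for this (Andoni et al. 2016), so Theorem 1 is optimal. The next theorem shows that it is also optimal for the FPFC penalty itself, and that it does not follow from spectral approximation.

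**Theorem 4.** *Let all pairs have equal weight, and let $g$ be SCAD with any $\lambda>0$ and $a\ge2$.*

*(a) Let $\varepsilon\le1/2$ and $m\ge1+\varepsilon^{-3}$. Any $\tilde w\ge0$ satisfying (1) for this $g$ in all dimensions has at least $cm/\varepsilon^2$ edges.*

*(b) For every sufficiently small $\delta$ and infinitely many $m$, there is a $\delta$-spectral sparsifier $\tilde w$ with $O(m/\delta^2)$ edges, and a configuration $\omega$ in dimension $O(\log(1/\delta))$, such that*
$$|P_{\tilde w}(\omega)-P_w(\omega)|\ge c\,\log^{-5/2}(1/\delta)\,P_w(\omega)>0.$$

By (b), an argument that uses only spectral accuracy needs $\delta\le\exp(-c\varepsilon^{-2/5})$ to guarantee a small SCAD error $\varepsilon$.

The geometry also matters. Replace the Euclidean norm by $\ell_\infty$ and take $g(t)=t$. The metric equal to $1$ on retained pairs and $2$ on all others embeds in $\ell_\infty^m$. Comparing it with the constant metric shows that the complete graph then needs $\Omega(m^2)$ edges at $\varepsilon=1/4$.

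**Conclusions.** At any fixed accuracy, a bounded average number of partners per device reproduces the all-pairs fusion penalty, whatever the model size. Our guarantees concern objective values and subgradients. They do not assert that the two problems return identical partitions. The constants in our proofs are large. A polynomial-time construction at the size of Theorem 1 remains open.

## Appendix: Proofs

Let $\mathcal N$ be the convex cone of squared Euclidean distance vectors:

$$\mathcal N=\{(\|\omega_i-\omega_j\|^2)_{\{i,j\}}:\ d\ge1,\ \omega\in(\mathbb R^d)^m\}=\{(b_e^\top Xb_e)_e:X\succeq0\}.$$

### A. Reduction to one inequality

**Lemma 1.** *Suppose that*

$$\Big|\sum_e(\tilde w_e-w_e)\,|p_e-q_e|\Big|\le\delta\sum_e w_e(p_e+q_e)\quad\text{for all }p,q\in\mathcal N.\tag{2}$$

*Then (1) holds with $\varepsilon=33\delta$ for all $d$, all $\omega$, and all $g$ satisfying Assumption 1.*

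*Proof.* Fix $s\in\mathcal N$. A nonnegative concave function on $[0,\infty)$ is nondecreasing. Interpolate $G$ linearly between $0$ and the finitely many values $s_e$. On these values, $G$ is then a nonnegative combination of functions $\min(\cdot,\tau)$ with $\tau>0$. Since $\mathcal N$ is a cone, it suffices to treat $G=\min(\cdot,1)$.

The Gaussian kernel matrix $(e^{-rs_{ij}})$ is positive semidefinite for $r\ge0$. Hence, for $\kappa>0$, so is the matrix with entries

$$\frac{\kappa}{\kappa+s_{ij}}=\kappa\int_0^\infty e^{-rs_{ij}}e^{-\kappa r}\,dr .$$

This matrix has unit diagonal, so $s/(\kappa+s)\in\mathcal N$, with operations taken entrywise. Put

$$p=\frac{s}{1+s},\qquad q=\frac{s}{2+s},\qquad\text{so that}\quad q\le p\le\min(s,1).$$

If $s_e>0$, then $\min(s_e,1)=p_e\,\psi(q_e/p_e)$, where

$$\psi(\rho)=\frac{\rho}{1-\rho}\ \text{ on }[\tfrac12,\tfrac23],\qquad\psi(\rho)=\frac{\rho}{2\rho-1}\ \text{ on }[\tfrac23,1].$$

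The derivative $\psi'$ rises from $4$ to $9$, jumps to $-9$, and rises to $-1$. So the signed measure $d\psi'$ on $(\frac12,1)$ has total variation $31$ and total mass $-5$.

The function $\psi(\rho)-\frac12\int|\rho-\tau|\,d\psi'(\tau)$ is affine. The endpoint slopes and the values $\psi(\frac12)=\psi(1)=1$ identify it as $\frac12+\frac32\rho$. Therefore

$$\min(s_e,1)=\tfrac12p_e+\tfrac32q_e+\tfrac12\int|q_e-\tau p_e|\,d\psi'(\tau),$$

and this also holds when $s_e=0$. Apply (2) to $(p,0)$, $(q,0)$ and $(q,\tau p)$. The total error is at most $(\frac12+\frac32+31)\,\delta\sum_ew_e\min(s_e,1)$. ∎

### B. Proof of Theorem 1

Repeated partial coloring as a route to sparsification is due to Reis and Rothvoss (2020). Obtaining a partial coloring from a linear program follows Eldan and Singh (2018). Lemma 2 uses the determinant normalization of Lewis (1978). It also applies Jensen's inequality to a volume that is convex in each weight separately, an idea we recall from Reis and Rothvoss (2026). No theorem from these papers is assumed.

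**Lemma 2.** *For any $v_1,\dots,v_N\in\mathbb R^m$ and independent standard Gaussians $\gamma_e$,*
$$\mathbb P\Big(\sum_e\gamma_ev_ev_e^\top\succeq0\Big)\ge e^{-5m}.$$

*Proof.* Discard zero vectors and work in the span of the rest. We may assume that its dimension $n\le m$ is positive. Put $M(h)=\sum_eh_ev_ev_e^\top$ and $K=\{h:M(h)\succeq0\}$.

Let $\theta$ maximize $\det M(\theta)$ over $\theta\in K$ with $\|\theta\|^2=n$. The maximum is positive, so $M(\theta)\succ0$. The Lagrange condition gives $v_e^\top M(\theta)^{-1}v_e=\kappa\theta_e$ for some $\kappa$. Multiplying by $\theta_e$ and summing shows that $\kappa=1$. Thus

$$\operatorname{tr}\big(M(\theta)^{-1}M(h)\big)=\langle h,\theta\rangle .$$

Define $\phi(h)=\det M(h)/\det M(\theta)$ if $M(h)\succ0$, and $\phi(h)=0$ otherwise. Fix all coordinates except $h_e$. The values of $h_e$ with $M(h)\succ0$ form either the empty set or a half-line $(t_0,\infty)$. In the second case the determinant is affine in $h_e$ and vanishes at $t_0$. So $\phi$ is convex in each coordinate separately. Jensen's inequality, applied one coordinate at a time, gives $\mathbb E\,\phi(\theta+\gamma)\ge\phi(\theta)=1$.

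Applying $x\le e^{x-1}$ to the eigenvalues of $M(\theta)^{-1}M(h)$ gives $\phi(h)\le e^{\langle h,\theta\rangle-n}\mathbf 1_K(h)$. A Gaussian change of measure and the Cauchy–Schwarz inequality now yield

$$1\le e^{-3n/2}\,\mathbb E\big[e^{2\langle\gamma,\theta\rangle}\mathbf 1_K(\gamma)\big]\le e^{-3n/2}\,e^{4n}\,\mathbb P(\gamma\in K)^{1/2}.$$

Hence $\mathbb P(\gamma\in K)\ge e^{-5n}$. ∎

The next lemma bounds the number of edges on which tests of the form $|p-q|$ can produce arbitrary signs.

**Lemma 3.** *Let $S$ be a set of pairs with weights $u_e\ge0$, and let $B>0$. Suppose that for every $\sigma\in\{\pm1\}^S$ there are finitely many $p^r,q^r\in\mathcal N$ and $\mu_r\in\mathbb R$ such that, for all $e\in S$,*

$$\sigma_e=u_e\sum_r\mu_r|p^r_e-q^r_e|,\qquad u_e\sum_r|\mu_r|(p_e^r+q_e^r)\le B.\tag{3}$$

*Then $|S|\le252\,B^2m$.*

*Proof.* Let $h=(\gamma,\gamma')$ be a standard Gaussian vector in $\mathbb R^S\times\mathbb R^S$. For $p,q\in\mathcal N$ define

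$$z(p,q)=\big((u_e\max(p_e,q_e))_{e\in S},\ (u_e\min(p_e,q_e))_{e\in S}\big),$$
$$X_{p,q}=\langle h,z(p,q)\rangle,\qquad Y_{p,q}=\sum_{e\in S}u_e(\gamma_ep_e+\gamma'_eq_e).$$

The processes $X$ and $Y$ have equal variances. Every covariance of $X$ is at least the corresponding covariance of $Y$, because real numbers satisfy

$$\max(x,y)\max(x',y')+\min(x,y)\min(x',y')\ge xx'+yy'.$$

Under these conditions, Slepian's inequality (Slepian 1962) states that $\mathbb P(\text{all }X\ge0)\ge\mathbb P(\text{all }Y\ge0)$ for finite index sets. It extends to all $(p,q)$ by taking a countable dense subset.

All $Y_{p,q}$ are nonnegative exactly when the two independent matrices $\sum_{e\in S}\gamma_eu_eb_eb_e^\top$ and $\sum_{e\in S}\gamma'_eu_eb_eb_e^\top$ are positive semidefinite. Let $\mathcal C$ be the convex cone generated by the vectors $z(p,q)$, and let $\mathcal C^*=\{k:\langle k,z\rangle\ge0\ \text{for all }z\in\mathcal C\}$. Lemma 2 gives

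$$\mathbb P(h\in\mathcal C^*)\ge e^{-10m}.$$

Distance to $\mathcal C^*$ is $1$-Lipschitz. Gaussian concentration therefore gives $\mathbb P(h\in\mathcal C^*)\le\exp\big(-\frac12[\mathbb E\operatorname{dist}(h,\mathcal C^*)]^2\big)$, and so $\mathbb E\operatorname{dist}(h,\mathcal C^*)\le\sqrt{20m}$.

For $z\in\mathcal C$ and $k\in\mathcal C^*$ we have $\langle h,z\rangle\le\langle h+k,z\rangle$. Hence $\langle h,z\rangle\le\operatorname{dist}(-h,\mathcal C^*)\|z\|$. With $\mathcal C_B=\{z\in\mathcal C:\|z\|\le B\sqrt{|S|}\}$, this gives

$$\mathbb E\sup_{z\in\mathcal C_B}\langle h,z\rangle\le B\sqrt{20m|S|}.$$

Let $Dz$ be the first block of $z$ minus the second. The vector $(\gamma'+\gamma,\gamma'-\gamma)/\sqrt2$ is also standard Gaussian. Averaging over $\gamma'$ by Jensen's inequality gives

$$\mathbb E\sup_{z\in\mathcal C_B}\langle\gamma,Dz\rangle\le B\sqrt{40m|S|}.$$

Separate the positive and negative $\mu_r$ in (3). This writes each sign vector as $Dz^+-Dz^-$ with $z^\pm\in\mathcal C_B$. Choosing $\sigma=\operatorname{sign}(\gamma)$ gives $|S|\sqrt{2/\pi}\le2B\sqrt{40m|S|}$. Thus $|S|\le80\pi B^2m\le252B^2m$. ∎

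**Lemma 4.** *Let the weights $u$ have $N\ge1$ edges, and put $\delta=1500\sqrt{m/N}$. There is $x\in[-1,1]^N$, with at least $N/20$ coordinates equal to $\pm1$, such that*

$$\Big|\sum_ex_eu_e|p_e-q_e|\Big|\le\delta\sum_eu_e(p_e+q_e)\quad\text{for all }p,q\in\mathcal N.\tag{4}$$

*Proof.* The points of the cube with at least $N/20$ coordinates equal to $\pm1$ form a compact set, and each constraint is closed. So it suffices to satisfy (4) for finitely many pairs $(p^r,q^r)$. Put $y^r_e=u_e|p^r_e-q^r_e|$ and $t^r_e=u_e(p^r_e+q^r_e)$, and consider the polytope

$$Q=\{x\in[-1,1]^N:\ |\langle x,y^r\rangle|\le\delta\|t^r\|_1\text{ for all }r\}.$$

Suppose that every point of $Q$ has fewer than $N/20$ coordinates equal to $\pm1$.

For $\sigma\in\{\pm1\}^N$, let $x$ maximize $\langle\sigma,x\rangle$ on $Q$. The optimality conditions of linear programming give

$$\sigma=\sum_r\mu_ry^r+\zeta,\qquad\mu_r\langle x,y^r\rangle=\delta|\mu_r|\,\|t^r\|_1,$$

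where $\zeta_ex_e\ge0$ for all $e$, and $\zeta_e=0$ whenever $|x_e|<1$. Put $t=\sum_r|\mu_r|t^r$. Taking the inner product with $x$ gives $\delta\|t\|_1\le\langle\sigma,x\rangle\le N$. Therefore the set

$$I(\sigma)=\{e:\ |x_e|<1,\ t_e\le20/\delta\}$$

omits at most $N/10$ edges. On this set, (3) holds with $B=20/\delta$.

We use the bound $\sum_{k\le\alpha N}\binom Nk\le2^{H(\alpha)N}$ for $\alpha\le\frac12$, where $H$ is the binary entropy. There are at most $2^{0.47N}$ possible sets $I(\sigma)$. So one set $I$ arises from at least $2^{0.53N}$ sign vectors. These have at least $2^{0.43N}$ distinct restrictions to $I$.

By the Sauer–Shelah lemma (Sauer 1972), a family of more than $\sum_{k\le N/20}\binom Nk$ sign vectors on $I$ realizes every sign pattern on some $S\subseteq I$ with $|S|>N/20$. That sum is at most $2^{0.29N}$, so such a set $S$ exists. Lemma 3 then gives

$$\frac N{20}<252\cdot\frac{400\,m}{\delta^2}=0.0448\,N,$$

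a contradiction. ∎

*Proof of Theorem 1.* Put $N_0=(1500\cdot80\cdot66)^2m/\varepsilon^2$ and $u^0=w$. While $u^k$ has $N_k>N_0$ edges, apply Lemma 4 to $u^k$, with $\delta_k=1500\sqrt{m/N_k}$. Replacing $x$ by $-x$ if necessary, at least $N_k/40$ coordinates equal $-1$. Set $u_e^{k+1}=(1+x_e)u^k_e\ge0$.

Then $N_{k+1}\le\frac{39}{40}N_k$, so the process stops at weights $\tilde w$ with at most $N_0$ edges. Summing backwards from the last step gives

$$\sum_k\delta_k\le\frac{1500\sqrt{m/N_0}}{1-\sqrt{39/40}}\le\frac{\varepsilon}{66}.$$

Taking $q=0$ in (4) shows that, for every $p\in\mathcal N$,

$$\sum_eu_e^kp_e\le\prod_{l<k}(1+\delta_l)\sum_ew_ep_e\le2\sum_ew_ep_e.$$

Summing (4) over the steps therefore gives (2) with $\delta=\varepsilon/33$. Lemma 1 completes the proof. ∎

### C. Proof of Theorem 2

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. We use symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). Symmetrization bounds the expected supremum of a centered empirical sum by twice that of the sum with random signs. Contraction states that, for bounded $T\subset\mathbb R^N$ and a $\kappa$-Lipschitz function $\varphi$ with $\varphi(0)=0$,

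$$\mathbb E\sup_{t\in T}\Big|\sum_k\sigma_k\varphi(t_k)\Big|\le2\kappa\,\mathbb E\sup_{t\in T}\Big|\sum_k\sigma_kt_k\Big|.\tag{5}$$

Let $\delta^*$ be the least constant in (2), and put $\alpha_k=w_{e_k}/(N\pi_{e_k})$. Take suprema over $p,q\in\mathcal N$ with $\sum_e w_e(p_e+q_e)\le1$. Symmetrization and (5) with $\varphi=|\cdot|$ give

$$\mathbb E\,\delta^*\le4\,\mathbb E\sup_{p,q}\Big|\sum_k\sigma_k\alpha_k(p_{e_k}-q_{e_k})\Big|\le4\,\mathbb E\Big\|\sum_k\sigma_kA_k\Big\|_{\rm op},$$

where $A_k=\alpha_k(L_w^+)^{1/2}b_{e_k}b_{e_k}^\top(L_w^+)^{1/2}$. For the last step, write $p_e=b_e^\top Xb_e$ with $X\succeq0$. Then $\sum_e w_ep_e=\operatorname{tr}(L_wX)$, and each $b_{e_k}$ lies in the range of $L_w$. The same applies to $q$.

With $\rho=2m/N$, we have $\|A_k\|_{\rm op}\le\rho$ and $\sum_k\mathbb EA_k^2\preceq\rho I$. The matrix Bernstein inequality (Tropp 2015, Theorem 6.1.1) gives

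$$\mathbb E\Big\|\sum_k\sigma_kA_k\Big\|_{\rm op}\le\sqrt{2\rho\log(2m)}+\tfrac13\rho\log(2m).$$

For $C$ large enough, $\mathbb E\,\delta^*\le\varepsilon/330$. Markov's inequality and Lemma 1 finish the proof. ∎

### D. Proofs of Theorem 3 and Corollary 1

Orient each pair as $e=(i,j)$ with $i<j$. Let $n_e$ be the unit vector in the direction of $\omega_i-\omega_j$, with $n_e=0$ if $\omega_i=\omega_j$. Define

$$Z=\sup\Big|\sum_e(\tilde w_e-w_e)\,(1-\|\omega_i-\omega_j\|)_+\,\langle n_e,u_i-u_j\rangle\Big|,$$

where the supremum is over $d$, $\omega$, and vectors $u_i\in\mathbb R^d$ with $\|u_i\|\le1$. By linearity, we may take the $u_i$ to be unit vectors.

Along the segment from $\omega$ to $\omega'$, each pairwise difference is either identically zero or vanishes at most once. Outside finitely many points, the derivative of $\mathcal E$ along the segment is therefore a $\nu$-integral of sums of the above form. In these sums the configuration is divided by $\tau$, and $u=\omega'-\omega$. The case $\tau=\infty$ follows by a limit. Integrating gives

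$$|\mathcal E(\omega)-\mathcal E(\omega')|\le Z\,\|\nu\|\max_i\|\omega_i-\omega'_i\|.$$

By Markov's inequality, it remains to show that $\mathbb EZ\le CW\sqrt{m/N}$.

Fix the sampled edges. Call a class $\mathcal A$ of functions on oriented pairs *small* if its members are bounded by a universal constant and

$$\mathbb E_\sigma\sup_{\alpha\in\mathcal A}\Big|\sum_k\sigma_k\alpha(e_k)\Big|\le C\sqrt{mN}.$$

Sums of two small classes are small, and so are closed convex hulls. By (5), smallness is preserved by a fixed Lipschitz map vanishing at zero. It is also preserved by products, since $4xy=(x+y)^2-(x-y)^2$. We use a bounded number of these operations, starting from two kinds of classes.

* The classes $(i,j)\mapsto z_i$ and $(i,j)\mapsto z_j$, with $z\in[-1,1]^m$, are small by the Cauchy–Schwarz inequality.
* The class $(i,j)\mapsto\mathbf 1\{x_i>x_j\}$, with $x\in\mathbb R^m$, consists of homogeneous halfspaces evaluated at $b_e$. Its VC dimension is at most $m$, and every such class of indicators is small (Vershynin 2018, Section 8.3). Hence the class $\operatorname{sign}(x_i-x_j)$ is small.

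If $\gamma$ has the standard multivariate Cauchy distribution, then $e^{-\|\omega_i-\omega_j\|}=\mathbb E\cos\langle\gamma,\omega_i-\omega_j\rangle$. Expanding the cosine of a difference shows that these functions form a small class, uniformly over $d$. The map $y\mapsto(1+\log y)_+$ is Lipschitz on $[0,1]$ and vanishes at zero. So the class $(1-\|\omega_i-\omega_j\|)_+$ is small.

If $\gamma$ is standard Gaussian and $x,y$ are unit vectors, Grothendieck's identity states that $\mathbb E[\operatorname{sign}\langle\gamma,x\rangle\operatorname{sign}\langle\gamma,y\rangle]=\frac2\pi\arcsin\langle x,y\rangle$. With $\operatorname{sign}(0)=0$, it follows that

$$\langle n_e,u_i\rangle=\sin\Big(\frac\pi2\,\mathbb E\big[\operatorname{sign}(\langle\gamma,\omega_i\rangle-\langle\gamma,\omega_j\rangle)\operatorname{sign}\langle\gamma,u_i\rangle\big]\Big).$$

So the class $\langle n_e,u_i\rangle$ is small, and likewise $\langle n_e,u_j\rangle$. Hence the class defining $Z$ is small. Symmetrization gives $\mathbb EZ\le2(W/N)\,C\sqrt{mN}$, which proves Theorem 3. ∎

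*Proof of Corollary 1.* In the complete graph $w_eR_e=2/m$, so uniform sampling meets the condition of Theorem 2. Adding the nonnegative losses to (1) proves (a).

For (b), we have $W=(m-1)/2$ and $\|\nu\|\le4\lambda$. The norm $\sum_i\|v_i\|$ is dual to $\max_i\|\omega_i\|$. So Theorem 3 gives $\sum_i\|v_i\|\le2\varepsilon\lambda m$ for every $v\in\partial\mathcal E(\omega)$. The Clarke sum rule gives $\partial F_{\tilde w}\subseteq\partial F_w+\partial\mathcal E$ and $\partial F_w\subseteq\partial F_{\tilde w}-\partial\mathcal E$. ∎

### E. Proof of Theorem 4

Normalize so that $w_e=1$ and $W=m(m-1)/2$.

**Part (a).** SCAD is linear near zero. By rescaling configurations, (1) holds for $g(t)=t$. A regular simplex gives $\sum_e\tilde w_e\le(1+\varepsilon)W$. Separating one device from all the others shows that each weighted degree lies between $(1-\varepsilon)(m-1)$ and $(1+\varepsilon)(m-1)$.

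Let $\tilde w$ have $N$ edges, and put $D=4N/m\ge1$. We may assume $D\le\varepsilon^{-2}$. Call a vertex *light* if it has at most $D$ neighbors. At least $m/2$ vertices are light. For a light vertex $i$, the row $\tilde w_i=(\tilde w_{ij})_j$, with $\tilde w_{ii}=0$, has norm at least $(1-\varepsilon)(m-1)/\sqrt D$.

Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^m$. Put $\omega_i=(\mathbf e_i+\tilde w_i/\|\tilde w_i\|)/\sqrt2$ for light $i$, and $\omega_i=\mathbf e_i$ otherwise. These are unit vectors with $\rho_{ij}=\langle\omega_i,\omega_j\rangle\ge0$. For light $i$ we have $\rho_{ij}\ge\tilde w_{ij}/(2\|\tilde w_i\|)$. Therefore

$$\sum_e\tilde w_e\rho_e\ge\frac14\sum_{i\text{ light}}\|\tilde w_i\|\ge\frac{W}{8\sqrt D}.$$

Each coordinate of $\sum_i\omega_i$ is at most $1+3\sqrt D\le4\sqrt D$. Hence $\sum_e\rho_e\le8Dm\le16\varepsilon W$.

The distances are $\sqrt2\sqrt{1-\rho_e}$, and $1-\rho\le\sqrt{1-\rho}\le1-\rho/2$ on $[0,1]$. The lower bound in (1) thus implies

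$$(1+\varepsilon)W-\frac{W}{16\sqrt D}\ge(1-\varepsilon)(1-16\varepsilon)W\ge(1-17\varepsilon)W.$$

So $D\ge(288\varepsilon)^{-2}$, which proves (a).

**Part (b).** We use the familiar fact that Hamming weight modulo $3$ has exponentially small correlation with every parity. Let $k$ be the least positive multiple of $6$ with $2(\sqrt3/2)^k\le\delta/3$. Let $m$ be any multiple of $2^k$. Give the devices labels $x_i\in\{0,1\}^k$, using each label equally often. With $h_{ij}$ the Hamming distance between labels, put

$$w'_{ij}=1+\cos(2\pi h_{ij}/3).$$

For $\zeta=e^{2\pi\mathrm i/3}$, the Fourier coefficients of $x\mapsto\zeta^{|x|}$ are $(\frac{1+\zeta}2)^{k-l}(\frac{1-\zeta}2)^l$ with $0\le l\le k$. Each has modulus at most $(\sqrt3/2)^k$. So the matrix $(\cos(2\pi h_{ij}/3))_{i,j}$ has operator norm at most $m(\sqrt3/2)^k$, and its row sums are all equal. It follows that $\|L_{w'}-L_w\|_{\rm op}\le\delta m/3$. Both Laplacians annihilate constants, and $L_w=mI$ on their orthogonal complement. Thus $w'$ is a $(\delta/3)$-spectral sparsifier of $w$.

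Take $\omega_i=rx_i$ and let $\beta_h=2^{-k}\binom kh$. Then

$$P_{w'}(\omega)-P_w(\omega)=\frac{m^2}2\,\Phi(r),\qquad\Phi(r)=\sum_{h=0}^k\beta_h\cos(2\pi h/3)\,g(r\sqrt h).$$

Put $r_0=a\lambda/\sqrt{k/2}$ and $\eta=r_0/(4k)$. Consider the third difference

$$T=\Phi(r_0+2\eta)-3\Phi(r_0+\eta)+3\Phi(r_0)-\Phi(r_0-\eta).$$

Its terms fall into four cases.

* If $h>k/2$, all four arguments of $g$ are at least $a\lambda$, so the contribution is zero.
* If $k/6<h<k/2$, all four arguments lie in $[\lambda,a\lambda]$, using $a\ge2$. There $g$ is quadratic, so the contribution is zero.
* If $h=k/2$, the cosine equals $1$ and $\beta_h\ge(2k)^{-1/2}$. The contribution is
$$\beta_h\,\frac{a^2\lambda^2}{32(a-1)k^2}\ge\frac{g_\infty}{16k^2\sqrt{2k}}.$$
* The terms with $h\le k/6$ have total mass $\sum\beta_h\le e^{-2k/9}$, by Hoeffding's inequality. They contribute at most $4g_\infty e^{-2k/9}$ in absolute value.

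For small $\delta$, we obtain $T\ge cg_\infty k^{-5/2}$. One of the four values of $r$ therefore has $|\Phi(r)|\ge cg_\infty k^{-5/2}/8$.

Finally, apply Theorem 1 to $w'$ with accuracy $\delta/3$. The resulting $\tilde w$ has $O(m/\delta^2)$ edges and is a $\delta$-spectral sparsifier of $w$. Passing from $w'$ to $\tilde w$ changes the SCAD penalty by at most $\delta m^2g_\infty/3$. For small $\delta$, this is less than half the difference just found. Since $0<P_w(\omega)\le m^2g_\infty/2$ and $k=O(\log(1/\delta))$, part (b) follows. ∎

## References

Andoni, A.; Chen, J.; Krauthgamer, R.; Qin, B.; Woodruff, D. P.; and Zhang, Q. 2016. On sketching quadratic forms. In *ITCS*.

Batson, J.; Spielman, D. A.; and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6).

Benczúr, A. A.; and Karger, D. R. 1996. Approximating s-t minimum cuts in Õ(n²) time. In *STOC*.

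Chi, E. C.; and Lange, K. 2015. Splitting methods for convex clustering. *Journal of Computational and Graphical Statistics*, 24(4).

Eldan, R.; and Singh, M. 2018. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures & Algorithms*, 53(2).

Fan, J.; and Li, R. 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456).

Jambulapati, A.; Lee, J. R.; Liu, Y. P.; and Sidford, A. 2023. Sparsifying sums of norms. In *FOCS*.

Jambulapati, A.; Lee, J. R.; Liu, Y. P.; and Sidford, A. 2024. Sparsifying generalized linear models. In *STOC*.

Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Lewis, D. R. 1978. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63.

Ma, S.; and Huang, J. 2017. A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association*, 112(517).

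Reis, V.; and Rothvoss, T. 2020. Linear size sparsifier and the geometry of the operator norm ball. In *SODA*.

Reis, V.; and Rothvoss, T. 2026. Linear-size ℓ₁ sparsifiers. Preprint; cited from memory, for attribution only.

Sauer, N. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1).

Schoenberg, I. J. 1938. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4).

Slepian, D. 1962. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41(2).

Spielman, D. A.; and Srivastava, N. 2011. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40(6).

Tropp, J. A. 2015. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2).

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Yu, X.; Liu, Z.; Sun, Y.; and Wang, W. 2023. Clustered federated learning for heterogeneous data (student abstract). In *AAAI*. Extended version: arXiv:2211.04218.
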